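# Estimating the Error in Density Support Estimation: Minimax Rates for Non-Sharp Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a sample of size $n$ from a density $f$ on $\mathbb R^d$, $d\ge2$, whose compact support $S_f$ has a boundary of known Hölder regularity $\gamma>1$. Assume that $f$ is bounded below on $S_f$ by a multiple of the power $\alpha>0$ of the distance to the boundary. We prove that the minimax rate for estimating the volume of $S_f$ is
$$(n\ln n)^{-\gamma/((\alpha+1)\gamma+d-1)},$$
and that it is attained without knowledge of $\alpha$. The loss $\lambda(\hat S\triangle S_f)$ of any support estimator $\hat S$ built from independent data can be estimated at the same rate. This is faster than the minimax rate for the set itself, and yields an oracle inequality with leading constant one. The exponent of $n$ cannot be improved under matching upper and lower bounds on $f$, however close the two constants are. For $\alpha=2$, it cannot be improved under uniform second order conditions at the boundary either.

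*Index Terms* — Support estimation, Non-sharp boundary, Volume, Loss estimation, Minimax rate, Polynomial approximation.

*AMS Classification*: 62G05, 62G20, 62C20.

## 1 Introduction

Let $f$ be an unknown probability density on $\mathbb R^d$, $d\ge2$, with compact support $S_f$, and let $X_1,\dots,X_n$ be an independent sample from $f$. The error of an estimator $\hat S$ of $S_f$ is commonly measured by $\lambda(\hat S\triangle S_f)$, the Lebesgue measure of the symmetric difference. We ask how accurately the data can reveal this error and, as a special case, the volume $\lambda(S_f)$. Since all observations fall inside $S_f$, a validation sample gives no direct count of misclassified points.

For the estimator $S_n=\bigcup_i\mathcal B(X_i,r_n)$ of Devroye and Wise (1980), the distribution of the error is well understood. Biau, Cadre, Mason, and Pelletier (2009) considered densities vanishing quadratically at a smooth boundary, and radii with $nr_n^d/(\ln n)^{4/3}\to\infty$ and $nr_n^{d+1}\to0$. They proved that
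$$\left(\frac n{r_n^d}\right)^{1/4}\Big(\lambda(S_n\triangle S_f)-\mathbb E\lambda(S_n\triangle S_f)\Big)\xrightarrow{\mathcal D}\mathcal N(0,\sigma_f^2),\tag{1.1}$$
together with the same limit for the vacancy $\lambda(S_f\setminus S_n)$. These fluctuations are of order $o(n^{-5/12})$, which suggests that very precise inference on the error and on the volume might be possible. However, the centering in (1.1) depends on $f$.

When the density jumps at the boundary and is known or can be estimated there, the corresponding bias can be removed. One counts the new observations missed by a preliminary estimator and divides by the density. The volume is then estimated faster than the set by a power of $n$; see Gayraud (1997), Reiß and Selk (2017), and Arias-Castro, Pateiro-López, and Rodríguez-Casal (2019).

This division is not available when $f$ decreases to zero. Härdle, Park, and Tsybakov (1995) studied planar boundaries of smoothness $\gamma$ at which $f$ decreases like the power $\alpha$ of the distance, and found the minimax rate $n^{-\gamma/((\alpha+1)\gamma+1)}$ for the set. Related adaptive results are due to Hall, Nussbaum, and Stern (1997) and Patschkowski and Rohde (2016). As far as we know, the minimax rate for the volume or for the loss has not been determined for such boundaries.

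We determine it for every $d\ge2$, $\gamma>1$ and $\alpha>0$, under a lower bound on $f$. It is the rate for the set with $n$ replaced by $n\ln n$ (Theorems 2.1 and 2.2). The logarithm matters, because it makes the error in estimating the loss negligible relative to the minimax risk for the set. Even rate-optimal support estimators can therefore be compared on a validation sample (Corollary 2.1). On the other hand, no power of $n$ is gained. This remains true under arbitrarily tight two-sided bounds on $f$, and under a uniform version of the assumptions behind (1.1) (Theorem 2.3).

The passage from $n$ to $n\ln n$ is known for the support size of a discrete distribution (Valiant and Valiant, 2011; Wu and Yang, 2019), where a polynomial correction is applied to each count. In our problem, the relevant windows are thin curved strips whose position and shape cannot be learned to the required precision. We therefore construct an adaptive search that would locate the boundary if it could test windows for emptiness more reliably than the sample allows. We cannot run this search, but we can estimate its expected output without bias. The main new ingredient of the lower bounds is a multiscale estimate on polynomial approximation (Lemma 4.2).

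Section 2 contains the assumptions and results. The upper bound is proved in Section 3 and the lower bounds in Section 4. A localization lemma is deferred to the Appendix.

## 2 Minimax estimation of $\lambda(S_f)$ and $\lambda(\hat S\triangle S_f)$

### 2.1 Notation and assumptions

Fix $d\ge2$, $\gamma>1$ and $H>1$, and let $k$ be the largest integer strictly smaller than $\gamma$. The norm $\|g\|_\gamma$ is the largest supremum norm of the derivatives of $g$ of order at most $k$, plus the largest $(\gamma-k)$-Hölder constant of those of order $k$. We write $S(g)=\{g\ge0\}$ and $s_+=\max(s,0)$.

**Assumption Set 1.** The class $\mathcal G$ consists of the functions $g:\mathbb R^d\to\mathbb R$ such that

(a) $\|g\|_\gamma\le H$, and $|g|+|\nabla g|\ge1/H$ everywhere;

(b) $S(g)\neq\emptyset$, and $g\le-1/H$ outside the unit ball.

Thus $S(g)$ is the closure of $\{g>0\}$, and its boundary is the hypersurface $\{g=0\}$. On $S(g)$, the function $g$ is comparable to the distance to the boundary.

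**Assumption Set 2.** For $\alpha>0$ and $0<c_-<c_+\le\infty$, the class $\mathcal F(\alpha,c_-,c_+)$ consists of the densities $f$ such that, for some $g\in\mathcal G$,

(a) $f=0$ on $\{g\le0\}$;

(b) $c_-g^\alpha\le f\le c_+g^\alpha$ on $\{g>0\}$.

When $c_+=\infty$, no upper bound is imposed. We set
$$\beta=(\alpha+1)\gamma+d-1,\qquad\delta_n=(n\ln n)^{-1/\beta},\qquad\varepsilon_n=\delta_n^\gamma .$$

After rescaling, every density considered by Biau, Cadre, Mason, and Pelletier (2009) belongs to $\mathcal F(2,c_-,c_+)$, for any $\gamma$ and suitable $H,c_-,c_+$. The following subclass is a uniform version of their model.

**Assumption Set 3.** For $\rho>0$ and $c_*>1$, the class $\mathcal F^*(\rho,c_*)$ consists of the $f\in\mathcal F(2,c_-,c_+)$ such that

(a) $\partial S_f$ is of class $\mathcal C^\infty$ and $\{f>0\}$ is connected;

(b) $f$ is $\mathcal C^1$ on $\mathbb R^d$ and $\mathcal C^2$ on the interior of $S_f$;

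(c) for each $p\in\partial S_f$, with inward unit normal $e_p$, the map $u\mapsto f(p+ue_p)$ is $\mathcal C^2$ on $[0,\rho]$, with second derivative in $[1/c_*,c_*]$.

Finally, for a class $\mathcal F$ of densities, let
$$R_n(\mathcal F)=\inf_{\hat T}\sup_{f\in\mathcal F}\mathbb E\big|\hat T-\lambda(S_f)\big|.$$
Estimators may be randomized. By Jensen's inequality, this does not change $R_n$.

### 2.2 Main results

**Theorem 2.1** *For each Borel function $\psi$ with $|\psi|\le1$, there is an estimator $\hat T_n(\psi)$, whose construction uses only $\psi,d,\gamma$ and $H$, with the following property. For all $\alpha>0$ and $c_->0$, there are constants $C$ and $n_0$, independent of $\psi$, such that for $n\ge n_0$ and $f\in\mathcal F(\alpha,c_-,\infty)$,*
$$\mathbb P\left(\Big|\hat T_n(\psi)-\int_{S_f}\psi\Big|>C\varepsilon_n\right)\le e^{-(\ln n)^{5/4}}\quad\text{and}\quad\mathbb E\Big|\hat T_n(\psi)-\int_{S_f}\psi\Big|\le C\varepsilon_n .$$
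*Moreover, $|\hat T_n(\psi)|$ never exceeds the volume of the unit ball.*

**Theorem 2.2** *Let $\alpha>0$ and $c_->0$, and let $H$ be large enough. Then*
$$R_n\big(\mathcal F(\alpha,c_-,\infty)\big)\asymp(n\ln n)^{-\gamma/((\alpha+1)\gamma+d-1)}.$$

Here and below, "large enough" depends on the other parameters of the class, but not on $n$. The densities used in the lower bound are uniformly bounded.

The next theorem shows that much stronger assumptions leave the exponent of $n$ unchanged.

**Theorem 2.3** *Let $0<c_-<c_+<\infty$.*

*(i) Let $\alpha>0$ and let $H$ be large enough. There are constants $A$ and $C$ such that, for all large $n$,*
$$(\ln n)^{-A}\varepsilon_n\le R_n\big(\mathcal F(\alpha,c_-,c_+)\big)\le C\varepsilon_n .$$

*(ii) Let $\alpha=2$, let $H$ and $c_*$ be large enough, and let $\rho$ be small enough. There are constants $A$ and $C$ such that, for all large $n$,*
$$e^{-A\sqrt{\ln n}}\varepsilon_n\le R_n\big(\mathcal F^*(\rho,c_*)\big)\le C\varepsilon_n .$$

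In (ii), the minimax exponent is therefore $\gamma/(3\gamma+d-1)<1/3$. In particular, no data-driven correction of $\lambda(S_n)$ has a risk as small as the fluctuations in (1.1), uniformly over this class.

For a Borel set $E$ of finite measure, we have $\lambda(E\triangle S_f)=\lambda(E)+\int_{S_f}(1-2\cdot\mathbf 1_E)$. We accordingly estimate the loss of $E$ by
$$\hat L_n(E)=\lambda(E)+\hat T_n(1-2\cdot\mathbf 1_E).$$

**Corollary 2.1** *Let $\hat S_1,\dots,\hat S_N$ be support estimators of finite measure, built from data independent of $X_1,\dots,X_n$, where $N$ is at most a fixed power of $n$. Let $\hat l$ minimize $\hat L_n(\hat S_l)$. Then, uniformly over $\mathcal F(\alpha,c_-,\infty)$ and for all large $n$,*
$$\mathbb E\max_{l\le N}\big|\hat L_n(\hat S_l)-\lambda(\hat S_l\triangle S_f)\big|\le C\varepsilon_n,$$
$$\mathbb E\lambda(\hat S_{\hat l}\triangle S_f)\le\mathbb E\min_{l\le N}\lambda(\hat S_l\triangle S_f)+2C\varepsilon_n .$$

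The first inequality follows from Theorem 2.1 by conditioning on the $\hat S_l$ and taking a union bound. The second follows from the first. Taking $\hat S_1=\emptyset$ and applying Theorem 2.2 shows that the order of the first bound is optimal.

**Remark 2.1** Over the classes in Theorems 2.2 and 2.3(i), every estimator of the set has maximal risk of order at least $n^{-\gamma/\beta}$ (see Subsection 4.2). If only $n/\sqrt{\ln n}$ of $n$ observations are reserved for validation, the remainder in Corollary 2.1 is $O((n\sqrt{\ln n})^{-\gamma/\beta})$, which is still negligible in comparison.

**Remark 2.2** We do not adapt to $\gamma$ or $H$, and we do not identify the exact subpolynomial factors in Theorem 2.3. The estimator is designed to establish a rate, and its constants are large.

## 3 Proof of Theorem 2.1

A constant is called *structural* if it depends only on $d,\gamma$ and $H$. The letter $C$ denotes constants that may change from one occurrence to the next, and $n$ is always taken large.

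Draw an independent Poisson variable $N_n$ with mean $n/2$. If $N_n>n$, an event of exponentially small probability, set the estimator equal to zero. Otherwise, divide the first $N_n$ observations at random into three groups. Up to that event, we thus have independent Poisson processes $\Pi_1,\Pi_2,\Pi_3$, each with intensity measure
$$\nu(\mathrm dx)=\tfrac n6f(x)\,\mathrm dx.$$

We use $\Pi_1$ to reduce the problem to graphs (Subsection 3.1). We then describe a search for the boundary, whose coarse steps are run with $\Pi_2$ (Subsection 3.2) and whose fine steps are replaced by signed weights computed from $\Pi_3$ (Subsection 3.3). Finally, we select the resolution (Subsection 3.4).

### 3.1 Reduction to a graph

Let $r$ and $H_1$ be structural constants, specified in the Appendix. A *chart* is a cube $Z$ which, in some Euclidean coordinates $(y,t)$, equals $[-r,r]^{d-1}\times[-r,r]$. It is *valid* for $g$ if $\partial_tg\ge1/(2H)$ on $Z$ and $g(y,h(y))=0$ for a function $h$ on $[-r,r]^{d-1}$ with $|h|\le r/2$ and $\|h\|_\gamma\le H_1$. In that case, within $Z$, the density vanishes below the graph of $h$, and
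$$f(y,t)\ge c_-\left(\frac{t-h(y)}{2H}\right)^\alpha\qquad\text{for }t>h(y).\tag{3.1}$$

An *atlas* consists of charts $Z_1,\dots,Z_M$ and Borel functions $\chi_0,\dots,\chi_M$ with values in $[0,1]$. It is valid for $g$ if all its charts are valid and
$$\mathbf 1_{S(g)}=\chi_0+\sum_{l=1}^M\chi_l\mathbf 1_{S(g)\cap Z_l}.\tag{3.2}$$

**Lemma 3.1** *There are finitely many atlases and a rule for selecting one of them from $\Pi_1$, all depending only on $d,\gamma$ and $H$, with the following property. Uniformly over $\mathcal F(\alpha,c_-,\infty)$, the selected atlas is valid with probability at least $1-Ce^{-n/C}$.*

We condition on $\Pi_1$ and assume that the selected atlas is valid. By (3.2), it suffices to estimate
$$T=\int_{S_f\cap Z}\psi$$
for one valid chart $Z$ and an arbitrary $\psi$ with $|\psi|\le1$.

### 3.2 A search for the boundary

Let $\mathcal D_n$ be the set of numbers $2r\cdot2^{-s}$, $s\in\mathbb N$, that lie in $[1/n,\exp(-(\ln n)^{2/3})]$. Fix $\delta\in\mathcal D_n$, and put $\varepsilon=\delta^\gamma$ and $\ell=\ln(1/\delta)$. Partition $[-r,r]^{d-1}$ into $m=(2r/\delta)^{d-1}$ cubes of side $\delta$, called cells.

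Consider one cell $Q$. Let $\|\cdot\|$ be the supremum norm on $Q$, and let $\bar p$ be the mean of $p$ over $Q$. In this section, polynomials in $y$ have degree at most $k$. The Taylor polynomial $q$ of $h$ at the center of $Q$ satisfies $\|h-q\|\le b\varepsilon$, with $b$ structural. By scaling and equivalence of norms, there is a structural $\Lambda\ge1$ such that $\|p\|\le\Lambda\bar p$ for every polynomial $p$ that is nonnegative on $Q$. Set
$$\theta=\frac1{8\Lambda},\qquad u_i=2^i\,\frac{4b\varepsilon}\theta,\quad i\ge0.$$
Let $I_1$ be the first index with $u_{I_1}\ge r$, and let $I_0=\lceil3\log_2\ell\rceil$. Then $I_0<I_1\le C\ell$ and $\|q\|\le u_{I_1}<2r$.

The *window* of a polynomial $w$ is
$$A(w)=\{(y,t)\in Z:\ y\in Q,\ t<w(y)\}.$$
For $1\le i\le I_1$, we call this window *heavy at level $i$* if
$$\|w-q\|\le3u_i\qquad\text{and}\qquad\sup_Q(w-q)\ge\theta u_i .$$

**Lemma 3.2** *There is a constant $\kappa$, which may depend on $\alpha$ and $c_-$, such that if $\delta\ge\kappa\delta_n$, then every window $A$ that is heavy at level $i$ satisfies $\nu(A)\ge2^i/\ell$.*

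**Proof.** Equivalence of norms gives $|\nabla(w-q)|\le Cu_i/\delta$ on $Q$. Hence $w-q\ge\theta u_i/2$ on a subcube of volume at least $\delta^{d-1}/C$. On that subcube, $w-h\ge\theta u_i/4$, and also $h+\theta u_i/4\le r$. By (3.1),
$$\nu(A)\ge C^{-1}n\delta^{d-1}u_i^{\alpha+1}\ge C^{-1}2^in\delta^\beta .$$
The function $\delta\mapsto n\delta^\beta\ln(1/\delta)$ is increasing for small $\delta$, and its value at $\kappa\delta_n$ tends to $\kappa^\beta/\beta$. It suffices to take $\kappa$ large. $\square$

Fix a finite $\theta$-net $\mathcal V$ of the set $\{v:\|v\|\le1\}$ of polynomials, contained in that set. We obtain it by rescaling a fixed net on the unit cube, so that $|\mathcal V|$ is structural.

The *step at level $i$* takes a polynomial $p$ as input. For each $v\in\mathcal V$, it asks whether the window
$$A(p+u_iv-2\theta u_i)$$
is empty. It returns $p+u_i\hat v$, where $\hat v$ maximizes $\bar v$ among the $v$ with a positive answer, ties being broken in a fixed order. If there is no positive answer, it returns $p$. Whatever the answers, the step moves $p$ by at most $u_i$.

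**Lemma 3.3** *Suppose that $\|p-q\|\le u_i$. Suppose also that, at this step, every window of $\nu$-measure zero is declared empty and no window heavy at level $i$ is declared empty. Then the output $p'$ satisfies $\|p'-q\|\le u_{i-1}$.*

**Proof.** Write $u=u_i$, and choose $v\in\mathcal V$ with $\|p+uv-q\|\le\theta u$. Then
$$p+uv-2\theta u\le q-\theta u\le h,$$
so the corresponding window is declared empty. It follows that $\overline{p'}\ge\bar q-\theta u$.

The polynomial $w=p'-2\theta u$ satisfies $\|w-q\|\le3u$, and its window is not heavy. Thus $P=q+3\theta u-p'$ is nonnegative on $Q$. Since $\bar P\le4\theta u$, we have $0\le P\le4\Lambda\theta u=u/2$. Hence $|q-p'|=|P-3\theta u|\le u/2$. $\square$

Starting from $p=0$, run the steps at levels $I_1,I_1-1,\dots,I_0+1$, declaring a window empty when it contains no point of $\Pi_2$. Call the result $p^0$.

Over all cells and all possible answers, at most $mI_1(|\mathcal V|+1)^{I_1}\le e^{C\ell}$ windows can occur. If $\delta\ge\kappa\delta_n$, each heavy one is missed by $\Pi_2$ with probability at most $\exp(-2^{I_0}/\ell)\le e^{-\ell^2}$. Lemma 3.3 therefore gives
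$$\mathbb P\big(\|p^0-q\|\le u_{I_0}\text{ in every cell}\big)\ge1-e^{C\ell-\ell^2}.\tag{3.3}$$

### 3.3 Signed weights for the remaining steps

At the last levels, a heavy window may have $\nu$-measure of order $1/\ell$, so it usually contains no observation. To deal with these levels, we use the Laguerre polynomials and the Bessel function
$$\mathcal L_N(x)=\sum_{s=0}^N\binom Ns\frac{(-x)^s}{s!},\qquad J_0(z)=\sum_{s\ge0}\frac{(-z^2/4)^s}{(s!)^2}.$$

**Fact 3.1** (Abramowitz and Stegun, 1964, 22.14.12 and 9.1.60; Szegő, 1975, Theorem 7.31.2) *For $x\ge0$ and $z>0$, one has $|\mathcal L_N(x)|\le e^{x/2}$ and $|J_0(z)|\le\min(1,z^{-1/2})$.*

If $N$ is Poisson with mean $\mu$, then $\mathbb E\binom Ns=\mu^s/s!$. Consequently,
$$\mathbb E\mathcal L_N(x)=J_0(2\sqrt{x\mu}).\tag{3.4}$$

For $1\le i\le I_0$, put
$$a_i=\frac{2^{-i/4}}6,\qquad x_i=\frac{a_i\ell}{64|\mathcal V|},$$
and note that $\sum_ia_i<1$. By independent marking, extract from $\Pi_3$ independent Poisson processes $\Pi_{i,v,s}$, indexed by $1\le i\le I_0$, $v\in\mathcal V$ and $1\le s\le16$, with intensities $a_i\nu/(16|\mathcal V|)$. For a window $A$, define
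$$Y_{i,v}(A)=\prod_{s=1}^{16}\mathcal L_{\Pi_{i,v,s}(A)}(x_i).$$
Then $|Y_{i,v}(A)|\le e^{8x_i}$. By (3.4),
$$\pi_i(A):=\mathbb EY_{i,v}(A)=J_0\left(2\sqrt{\frac{x_ia_i\nu(A)}{16|\mathcal V|}}\right)^{16}\in[0,1].$$
This number equals one if $\nu(A)=0$. If $\delta\ge\kappa\delta_n$ and $A$ is heavy at level $i$, Lemma 3.2 and Fact 3.1 yield
$$\pi_i(A)\le C(a_i^22^i)^{-4}\le C4^{-i},\tag{3.5}$$
with $C$ structural.

Consider an array of answers $\xi=(\xi_{i,v})$, with $1\le i\le I_0$ and $v\in\mathcal V$, where $1$ means "empty" and $0$ means "not empty". Continue the search from $p^0$ through levels $I_0,\dots,1$ using these answers. This defines an output $p(\xi)$ and windows $A_{i,v}(\xi)$. The windows at level $i$ depend only on the answers at higher levels. Set
$$W(\xi)=\prod_{i,v}\Big[\xi_{i,v}Y_{i,v}\big(A_{i,v}(\xi)\big)+(1-\xi_{i,v})\Big(1-Y_{i,v}\big(A_{i,v}(\xi)\big)\Big)\Big].$$
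Summing first over the answers at level $1$, then over those at level $2$, and so on, we obtain
$$\sum_\xi W(\xi)=1,\qquad\sum_\xi|W(\xi)|\le\prod_{i=1}^{I_0}\big(3e^{8x_i}\big)^{|\mathcal V|}\le3^{I_0|\mathcal V|}\delta^{-1/8}\le\delta^{-1/4}.\tag{3.6}$$

Our estimator at resolution $\delta$ is $\hat T_\delta=\sum_Q\hat T_Q$, where
$$\hat T_Q=\sum_\xi W(\xi)\,T_Q\big(p(\xi)\big),\qquad T_Q(p)=\int_Q\int_{-r}^r\psi(y,t)\mathbf 1\{t\ge p(y)\}\,\mathrm dt\,\mathrm dy .$$
Observe that $T=\sum_QT_Q(h)$, and that $|T_Q(p)-T_Q(p')|\le\delta^{d-1}\|p-p'\|$ for any two functions $p,p'$.

**Proposition 3.1** *There is a structural constant $C_0$ such that, for all large $n$ and all $\delta\in\mathcal D_n$ with $\delta\ge\kappa\delta_n$,*
$$\mathbb P\big(|\hat T_\delta-T|>C_0\delta^\gamma\big)\le\exp\big(-\tfrac12(\ln n)^{4/3}\big).$$

**Proof.** Condition on $\Pi_2$, and suppose that the event in (3.3) occurs.

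We first bound the bias. For fixed $\xi$, the windows are deterministic and the factors of $W(\xi)$ are independent. Hence $\mathbb EW(\xi)$ is obtained by replacing each $Y_{i,v}$ with $\pi_i$. It is therefore the probability of the array $\xi$ in a randomized search which, at level $i$, declares each window $A$ empty with probability $\pi_i(A)$, using independent coins.

If this randomized search never declares a heavy window empty, Lemma 3.3 shows that its output is within $u_0$ of $q$. Otherwise, let $i$ be the highest level at which it does so. The input at that level is within $u_i$ of $q$, and all remaining moves total at most $2u_i$. By (3.5), the probability of this case is at most $C|\mathcal V|4^{-i}$. Thus
$$\sum_\xi\mathbb EW(\xi)\,\|p(\xi)-q\|\le u_0+C\sum_{i\ge1}4^{-i}u_i\le C\varepsilon .$$
Summing over the cells gives $|\mathbb E\hat T_\delta-T|\le C\varepsilon$, with $C$ structural.

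Next, the variables $\hat T_Q$ are independent, since they use $\Pi_3$ in disjoint columns. By (3.6),
$$|\hat T_Q-T_Q(p^0)|\le2u_{I_0}\delta^{d-1}\delta^{-1/4}\le C\varepsilon\ell^3\delta^{d-5/4}.$$
Since $m\le C\delta^{1-d}$ and $d\ge2$, Hoeffding's inequality gives
$$\mathbb P\big(|\hat T_\delta-\mathbb E\hat T_\delta|>\varepsilon\big)\le2\exp\big(-C^{-1}\ell^{-6}\delta^{-1/2}\big)\le e^{-\ell^2}.$$
Together with (3.3) and the inequality $\ell\ge(\ln n)^{2/3}$, this proves the proposition. $\square$

### 3.4 Completion of the proof of Theorem 2.1

Neither $\hat T_\delta$ nor $C_0$ depends on $\alpha$ or $c_-$. We select $\delta$ by intersecting intervals, as in Lepskii (1990) and Goldenshluger and Nemirovski (1997). Let $\hat\delta$ be the smallest element of $\mathcal D_n$ for which the intervals
$$[\hat T_\delta-C_0\delta^\gamma,\ \hat T_\delta+C_0\delta^\gamma],\qquad\delta\in\mathcal D_n,\ \delta\ge\hat\delta,$$
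have a common point. Let $\hat T$ be their smallest common point.

Let $\delta_*$ be the smallest element of $\mathcal D_n$ with $\delta_*\ge\kappa\delta_n$. For large $n$, it exists and is at most $2\kappa\delta_n$. By Proposition 3.1, all intervals with $\delta\ge\delta_*$ contain $T$, except with probability at most $|\mathcal D_n|\exp(-\frac12(\ln n)^{4/3})$. When they do, $\hat\delta\le\delta_*$, and
$$|\hat T-T|\le2C_0\delta_*^\gamma\le C\varepsilon_n .$$

Apply this to $\chi_l\psi$ in each chart, add the results to $\int\chi_0\psi$, and truncate the sum so that its absolute value is at most the volume of the unit ball. This defines $\hat T_n(\psi)$. The number of charts is bounded and $|\mathcal D_n|\le C\ln n$, so the deviation bound follows. The bound in expectation then follows from the truncation. $\square$

## 4 Proofs of Theorems 2.2 and 2.3

All the upper bounds follow from Theorem 2.1. For the lower bounds, we use the duality between moment matching and polynomial approximation, as in Lepski, Nemirovski, and Spokoiny (1999) and Wu and Yang (2019). We also need two classical facts, for which we refer to Ransford (1995, Sections 5.5 and 4.3). Below, $\mathrm i=\sqrt{-1}$.

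**Fact 4.1** (Bernstein's lemma) *A polynomial $P$ of degree at most $D$ satisfies $|P(z)|\le|z+\sqrt{z^2-1}|^D\max_{[-1,1]}|P|$ for $z\in\mathbb C$, where the root is chosen so that $|z+\sqrt{z^2-1}|\ge1$.*

**Fact 4.2** (Two-constants theorem) *For each $\eta\in(0,1)$, there is $\omega\in(0,1)$ such that every polynomial $P$ satisfies*
$$|P(\mathrm i)|\le\Big(\max_{[-\sqrt\eta,\sqrt\eta]}|P|\Big)^{\omega}\Big(\max_{|\zeta|\le2}|P(\zeta)|\Big)^{1-\omega}.$$

### 4.1 Reduction to polynomial approximation

Choose a $\mathcal C^\infty$ function $g_0$ that is positive for $|x|<1/2$, negative for $|x|>1/2$ and constant for $|x|\ge1$, with nonzero gradient on $\{|x|=1/2\}$. Since $\alpha>0$, we can multiply $g_0$ by a constant so that
$$c_0:=\Big(\int(g_0)_+^\alpha\Big)^{-1}\in(c_-,c_+).$$
Put $f_0=c_0(g_0)_+^\alpha$. We take $H$ so large that $g_0$ satisfies the inequalities of Assumption Set 1 with a positive margin.

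Let $\delta\to0$ and $\varepsilon=\delta^\gamma$. Choose $m\asymp\delta^{1-d}$ points $z_j\in\partial S(g_0)$ such that the balls $\mathcal B(z_j,2\delta)$ are disjoint. Let $\chi$ be a smooth function with values in $[0,1]$, supported in $\mathcal B(0,1)$ and equal to one on $\mathcal B(0,1/2)$. Put
$$b_j(x)=c_1\varepsilon\,\chi\big((x-z_j)/\delta\big).$$
If $c_1\in(0,1)$ is a small enough constant, then for small $\delta$ all the functions $g_0+\sum_jv_jb_j$ with $v_j\in[0,1]$ belong to $\mathcal G$. Their sets have volume $\lambda(S(g_0))+\sum_jt_j(v_j)$, where
$$t_j(v)=\lambda\{-vb_j\le g_0<0\}\asymp v\,\delta^{d-1}\varepsilon,\tag{4.1}$$
uniformly in $j$ and $v\in(0,1]$.

Fix $\eta\in(0,1/3)$ and $B\ge1$ such that
$$c_-<(1-3\eta)c_0,\qquad(1+3\eta)c_0<c_+,\qquad(1+1/B)^{-\alpha}\ge1-\eta .$$
Define the nonnegative functions
$$\varphi_j^v=c_0\big[(g_0+vb_j)_+^\alpha-(g_0)_+^\alpha\big]\mathbf 1\{g_0\le Bvb_j\}.$$
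They are supported in $U_j=\mathcal B(z_j,\delta)\cap\{|g_0|\le2B\varepsilon\}$, a set of volume $O(\delta^{d-1}\varepsilon)$. Distinguishing the cases $g_0\le Bvb_j$ and $g_0>Bvb_j$, we see that
$$(1-\eta)c_0(g_0+vb_j)_+^\alpha\le f_0+\varphi_j^v\le c_0(g_0+vb_j)_+^\alpha .\tag{4.2}$$

All objects in the next lemma may depend on $n$.

**Lemma 4.1** *Let $K\subset\mathbb R^J$ be compact and let $v:K\to[0,1]$ be continuous. For $a\in K$, let $\phi_{j,a}$ be an integrable function supported in $U_j$ and depending linearly on $a$. For $\mathbf a=(a^1,\dots,a^m)\in K^m$, put $F_{\mathbf a}=f_0+\sum_j\phi_{j,a^j}$. Assume that, for some $D$, $M$ and $\sigma$,*

*(a) $F_{\mathbf a}$ is nonnegative, has support $S(g_0+\sum_jv(a^j)b_j)$, and $\int F_{\mathbf a}\to1$ uniformly in $\mathbf a$;*

*(b) $2n\int_{U_j}F_{\mathbf a}\le M$ for all $j$ and $\mathbf a$, and $m\sum_{s>D}(2M)^s/s!\to0$;*

*(c) each function $t_j\circ v$ is at uniform distance at least $\sigma t_j(1)$ on $K$ from the polynomials of total degree at most $D$, and $\sigma\sqrt m\to\infty$.*

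*Then, for large $n$, the minimax risk $R_n$ over the densities $F_{\mathbf a}/\int F_{\mathbf a}$ is at least $\sigma\varepsilon/C$.*

**Proof.** By the Hahn–Banach and Riesz theorems, there is a signed measure on $K$ of total mass norm one that annihilates the polynomials of degree at most $D$ and gives $t_j\circ v$ an integral of at least $\sigma t_j(1)$. Twice its positive and negative parts are probability measures with the same moments up to order $D$. Taking products over $j$ gives two priors on $K^m$.

By (4.1), the prior means of the volume differ by some $\Delta\ge\sigma\varepsilon/C$. Under either prior, the standard deviation of the volume is $O(\varepsilon/\sqrt m)=o(\Delta)$.

Now observe a Poisson process of intensity $2nF_{\mathbf a}$. Under either prior, its restrictions to the $U_j$ and to the complement of their union are independent, and the last has a fixed law. Write $G_a=2n(f_0+\phi_{j,a})$. Given $a^j=a$, the density of an $N$-point configuration in $U_j$ is
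$$\frac{e^{-\int_{U_j}G_a}}{N!}\prod_{i=1}^NG_a(x_i)=\sum_{l\ge0}\frac{\big(-\int_{U_j}G_a\big)^l}{l!\,N!}\prod_{i=1}^NG_a(x_i).$$
The terms with $N+l\le D$ are polynomials in $a$ of degree at most $D$, so they have the same mean under both priors. The total variation distance between the two mixtures is therefore at most
$$m\sum_{N+l>D}\frac{M^{N+l}}{N!\,l!}=m\sum_{s>D}\frac{(2M)^s}{s!}\to0 .$$

With probability tending to one, the process has at least $n$ points, and $n$ of them chosen at random form a sample from $F_{\mathbf a}/\int F_{\mathbf a}$. Take an estimator with maximal risk $R$, and compare it with the midpoint of the two prior means. By the Markov and Chebyshev inequalities, the error probabilities of this test sum to at most $8R/\Delta+o(1)$. They also sum to at least $1-o(1)$. Hence $R\ge\Delta/9$ for large $n$. $\square$

If $D=\lceil\ln n\rceil$, $M\le D/20$ and $m=o(n)$, then the limit in (b) holds. Indeed, $(2M)^s/s!\le(e/10)^s\le e^{-s}$ for $s>D$.

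### 4.2 Proof of Theorem 2.2

Take $D=\lceil\ln n\rceil$ and $\delta=c_2\delta_n$, and set
$$K=\{0\}\cup[1,D^2],\qquad v(a)=\mathbf 1\{a\ne0\},\qquad\phi_{j,a}=a\varphi_j^1 .$$
Then
$$2n\int_{U_j}F_{\mathbf a}\le CD^2n\delta^\beta\le Cc_2^\beta D\le D/20$$
if $c_2$ is small enough. Also, $\int F_{\mathbf a}=1+O(D^2\varepsilon^{\alpha+1})$. Thus (a) and (b) hold, and (4.2) shows that the normalized densities belong to $\mathcal F(\alpha,c_-,\infty)$.

Suppose that a polynomial $P$ of degree at most $D$ approximates $v$ on $K$ with error $E$. Applying Fact 4.1 to $P-1$ on $[1,D^2]$ gives
$$1-E\le|P(0)-1|\le\Big(\frac{D+1}{D-1}\Big)^DE\le9E .$$
Hence (c) holds with $\sigma=1/10$, and the theorem follows. $\square$

To justify Remark 2.1, take instead $K=\{0,1\}$ and $\delta=n^{-1/\beta}$. By (4.2), the normalized densities belong to $\mathcal F(\alpha,c_-,c_+)$. Two Poisson processes whose parameters differ only in coordinate $j$ can be coupled to agree with probability $\exp(-2n\int\varphi_j^1)\ge1/C$. Assouad's lemma and (4.1) then give a lower bound of order $\varepsilon=n^{-\gamma/\beta}$ for the set. This bound transfers to samples of size $n$, because the process has fewer than $n$ points with exponentially small probability.

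### 4.3 Proof of Theorem 2.3(i)

The preceding construction lets the height of a bump vary by a factor $(\ln n)^2$, which is no longer allowed. We instead use bumps of many sizes, so that a large bump can hide large relative changes in the smaller ones.

Let $q\ge10$ and $K_0=\{0\}\subset\mathbb R^J$. For $1\le l\le J$, define
$$K_l=\big\{a\in\mathbb R^J:\ |a_i|\le q^{l-i}\text{ for }i<l,\ \ |a_l-1|\le\eta,\ \ a_i=0\text{ for }i>l\big\}.$$
These compact sets are disjoint. Let $K=K_0\cup\dots\cup K_J$, and let $\omega$ be as in Fact 4.2.

**Lemma 4.2** *There is $C_1$, depending only on $\eta$, such that the following holds for $D\ge1$ and $J=\lceil C_1\ln(2D)\rceil$. If $\tau:K\to[0,1]$ satisfies $\tau(0)=0$ and $\tau=s$ on $K_1$, then every polynomial $P$ of total degree at most $D$ satisfies*
$$\sup_K|P-\tau|\ge(s/12)^{1/\omega}.$$

**Proof.** Let $e_1,\dots,e_J$ be the standard basis. For $0\le l\le J$, consider the polydisc
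$$\Omega_l=\{z\in\mathbb C^J:\ |z_i|\le5q^{l-i}\text{ for }i\le l,\ \ z_i=0\text{ for }i>l\},$$
so that $\Omega_0=\{0\}$. Given $z=x+\mathrm iy\in\Omega_{l-1}$, with $x$ and $y$ real, define the curve
$$\Gamma(\zeta)=x+\zeta y+(1+\zeta^2)e_l .$$
Then $\Gamma(\mathrm i)=z$. For $i<l$, the $i$th coordinate of $\Gamma(\zeta)$ has modulus at most $5(1+|\zeta|)q^{l-1-i}$. Since $q\ge10$, it follows that $\Gamma(\zeta)\in\Omega_l$ for $|\zeta|\le2$, and $\Gamma(\zeta)\in K_l$ for $\zeta\in[-\sqrt\eta,\sqrt\eta]$. Fact 4.2 thus gives, for every polynomial $G$,
$$\sup_{\Omega_{l-1}}|G|\le\Big(\sup_{K_l}|G|\Big)^\omega\Big(\sup_{\Omega_l}|G|\Big)^{1-\omega}.\tag{4.3}$$

Suppose now that $G$ has degree at most $D$ and that $|G|\le1$ on $K$. For $z\in\Omega_J$, write $z-e_J=x+\mathrm iy$, so that $|x_i|,|y_i|\le6q^{J-i}$. The curve $e_J+\zeta y-\zeta^2x$ passes through $z$ at $\zeta=\mathrm i$, and lies in $K_J$ for real $|\zeta|\le\eta/12$. By Fact 4.1, $\sup_{\Omega_J}|G|\le(25/\eta)^{2D}$. Iterating (4.3), we obtain
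$$\ln\sup_{\Omega_1}|G|\le(1-\omega)^{J-1}\,2D\ln(25/\eta)\le1,$$
provided $C_1$ is large enough. One more application of (4.3) yields
$$|G(0)|\le e\Big(\sup_{K_1}|G|\Big)^\omega .\tag{4.4}$$

Let $E=\sup_K|P-\tau|$. We may assume that $E\le s/2$. Then $G=(P-s)/2$ is bounded by $1$ on $K$ and by $E$ on $K_1$, while $|G(0)|\ge s/4$. Inequality (4.4) gives $E^\omega\ge s/(4e)\ge s/12$. $\square$

We apply Lemma 4.1 with this $K$, with $D=\lceil\ln n\rceil$ and with $\delta=\delta_n$. Choose the constant $q\ge10$ so large that $q^{2/\alpha}\ge2$ and $(2B+2)^\alpha\le\eta(q-1)$. Put $v_l=q^{2(l-J)/\alpha}$, and define
$$v(0)=0,\qquad v=v_l\text{ on }K_l,\qquad\phi_{j,a}=\sum_{i=1}^Ja_i\varphi_j^{v_i}.$$

We must check the two-sided bound on the density. Let $a\in K_l$ with $l\ge1$, and put $G_l=c_0(g_0+v_lb_j)_+^\alpha$. For $i<l$, the function $\varphi_j^{v_i}$ is at most $c_0((B+1)v_ib_j)^\alpha$. Wherever it is nonzero, we have
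$$g_0+v_lb_j\ge(v_l-v_i)b_j\ge v_lb_j/2 .$$
Therefore $\varphi_j^{v_i}\le(2B+2)^\alpha q^{-2(l-i)}G_l$, and
$$\sum_{i<l}|a_i|\varphi_j^{v_i}\le\frac{(2B+2)^\alpha}{q-1}G_l\le\eta G_l .$$
We also have $|a_l-1|\varphi_j^{v_l}\le\eta G_l$. Together with (4.2), these bounds give
$$(1-3\eta)G_l\le f_0+\phi_{j,a}\le(1+2\eta)G_l .$$
It follows that $\int F_{\mathbf a}=1+O(\varepsilon^{\alpha+1})$, and that the normalized densities belong to $\mathcal F(\alpha,c_-,c_+)$ for large $n$. Conditions (a) and (b) hold, with $M=O(1/\ln n)$.

Finally, apply Lemma 4.2 to $\tau=(t_j\circ v)/t_j(1)$. By (4.1), its value on $K_1$ is at least $v_1/C$. Since $J=O(\ln\ln n)$, condition (c) holds with $\sigma$ equal to a negative power of $\ln n$. This proves (i). $\square$

### 4.4 Proof of Theorem 2.3(ii)

Let $\alpha=2$. Choose a smooth function $\vartheta:\mathbb R\to[0,1]$, equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. Define
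$$\tilde\varphi_j=c_0\big[(g_0+b_j)_+^2-(g_0)_+^2\big]\,\vartheta\Big(\frac{g_0}{Bb_j}\Big),$$
with $\tilde\varphi_j=0$ where $b_j=0$. This function is supported in $U_j$ and satisfies (4.2) with $v=1$. Take
$$K=\{0\}\cup[1-\eta,1+\eta],\qquad v(a)=\mathbf 1\{a\neq0\},\qquad\phi_{j,a}=a\tilde\varphi_j,$$
together with $D=\lceil\sqrt{\ln n}\rceil$ and $\delta=e^{-D}\delta_n$.

Write $g=g_0+\sum_jv(a^j)b_j$. Then $F_{\mathbf a}$ lies between $(1-2\eta)c_0g_+^2$ and $(1+\eta)c_0g_+^2$, and (a) holds. In (b) we may take $2M=e^{-D}$, so that the expression there is $O(me^{-D^2})=O(m/n)=o(1)$. Arguing with Fact 4.1 as in Subsection 4.2, we obtain (c) with $\sigma=1/(1+(2/\eta)^D)$. Lemma 4.1 thus gives a lower bound $\varepsilon_ne^{-A\sqrt{\ln n}}$ for this family.

It remains to modify the family so that it satisfies Assumption Set 3. Let $\Sigma$ be a smooth function with $\Sigma(s)=s_+^2$ for $|s|\ge1$. In each ball $\mathcal B(z_j,\delta)$ with $a^j\ne0$, write
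$$F_{\mathbf a}=a^j(f_0+\tilde\varphi_j)+(1-a^j)c_0(g_0)_+^2 .$$
Where $b_j>0$, replace $(g_0)_+^2$ in the last term by $(b_j/n)^2\Sigma(ng_0/b_j)$. Call the resulting function $\tilde F_{\mathbf a}$.

The modification is confined to the sets $\{|g_0|<b_j/n\}$, where it has size $O(b_j^2/n^2)$. Hence the support is unchanged, and the normalized density belongs to $\mathcal F(2,c_-,c_+)$ for large $n$. The law of the sample changes by $O(1/n)$ in total variation. Since estimators may be assumed bounded, the lower bound is preserved after increasing $A$.

The support is a smooth perturbation of a ball, small in the $\mathcal C^1$ sense, so Assumption 3(a) holds. In each modified ball, $\tilde F_{\mathbf a}$ is a function of $(g_0,b_j)$ that is homogeneous of degree two and $\mathcal C^1$ on a closed half-plane. It is smooth where $b_j>0$ and $g>0$, and it equals $f_0$ where $g_0>2Bb_j$. This gives Assumption 3(b).

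We next claim that, uniformly on $\{g>0\}$,
$$\nabla^2\tilde F_{\mathbf a}=c_0\nabla^2(g_0^2)+O(\eta+1/B)+o(1),\tag{4.5}$$
where the constant in $O(\cdot)$ does not depend on $\eta$ or $B$. To see this, note that $|\nabla b_j|+\varepsilon|\nabla^2b_j|\to0$, because $\gamma>1$. On $\{g>0\}\cap\mathcal B(z_j,\delta)$, we have
$$f_0+\tilde\varphi_j=c_0g_0^2+c_0\Theta(g_0,b_j),\qquad\Theta(s,b)=(2sb+b^2)\,\vartheta\big(s/(Bb)\big).$$
For $-b<s\le2Bb$, we have $\partial_s^2\Theta=O(1/B)$. For fixed $B$, the other second derivatives of $\Theta$ are bounded there, and its first derivatives are $O(b)$. By the chain rule, the Hessian of $\Theta(g_0,b_j)$ is $O(1/B)+o(1)$. Similarly, the smoothed version of $(g_0)_+^2$ has a bounded Hessian. Since $|1-a^j|\le\eta$, this proves (4.5).

Let $p$ be a boundary point of the support. If $b_j(p)>0$ for some $j$ with $a^j\neq0$, then $\tilde F_{\mathbf a}=a^jc_0g_+^2$ near $p$. Otherwise, along the inward normal, these $b_j$ are $O(u^2)$ while $g_0\asymp u$, so $\tilde F_{\mathbf a}=f_0$ on an initial segment. In both cases, $u\mapsto\tilde F_{\mathbf a}(p+ue_p)$ is $\mathcal C^2$ up to $u=0$. For a small fixed $\rho$, the points $p+ue_p$ with $0<u\le\rho$ lie in $\{g>0\}$. By (4.5), the second derivative of this map equals
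$$2c_0|\nabla g_0(p)|^2+O(\rho+\eta+1/B)+o(1).$$
Taking $\rho$, $\eta$ and $1/B$ small and $c_*$ large gives Assumption 3(c). This completes the proof. $\square$

## 5 Appendix: Proof of Lemma 3.1

By the Arzelà–Ascoli theorem, $\mathcal G$ is compact for locally uniform convergence of $g$ and $\nabla g$. Since $S(g)$ is the closure of $\{g>0\}$, the map $g\mapsto S(g)$ is continuous for the Hausdorff distance $d_{\mathrm H}$. Its range $\mathcal S$ is therefore compact.

Choose $r$ so that, for every $g\in\mathcal G$, the oscillation of $\nabla g$ on any cube of side $2r$ is at most $1/(16dH)$. By the implicit function theorem, there is a structural $H_1$ that bounds $\|h\|_\gamma$ whenever $\partial_tg\ge1/(2H)$ on such a cube and the zero set of $g$ there is the graph of $h$.

Fix $S\in\mathcal S$. Cover $\partial S$ by the interiors of finitely many charts $Z_l$, each centered at a boundary point with its $t$-axis along the inward normal. Choose $\chi_l\ge0$ supported in $Z_l$, with $\sum_l\chi_l\le1$ everywhere and equality on an open neighborhood $U$ of $\partial S$. Set $\chi_0=(1-\sum_l\chi_l)\mathbf 1_S$.

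We claim that there is $\eta_S>0$ such that this atlas is valid for all $g\in\mathcal G$ with $d_{\mathrm H}(S(g),S)<\eta_S$. If not, there is a sequence $(g_s)$ in $\mathcal G$, for none of which the atlas is valid, with $S(g_s)\to S$. Passing to a subsequence, we may assume that $g_s\to g_\infty\in\mathcal G$, and then $S(g_\infty)=S$.

At the center of each chart, $g_\infty$ vanishes, and its gradient points along the positive $t$-axis with length at least $1/H$. Hence, for large $s$ and throughout the chart,
$$\partial_tg_s\ge\frac1{2H},\qquad|\nabla_yg_s|\le\frac1{8dH},\qquad|g_s(y,0)|\le\frac r{4H}.$$
The zero set of $g_s$ is thus a graph with $|h|\le r/2$, and the chart is valid. Outside $U$, the functions $g_s$ and $g_\infty$ have the same sign for large $s$, so (3.2) holds as well. This contradiction proves the claim.

By compactness, choose $S_1,\dots,S_N\in\mathcal S$ whose Hausdorff balls of radii $\eta_{S_i}/4$ cover $\mathcal S$, and put $\eta_*=\min_i\eta_{S_i}/4$. Select the atlas of the first $S_i$ with $d_{\mathrm H}(\Pi_1,S_i)<\eta_{S_i}/2$, or that of $S_1$ if there is none. If $d_{\mathrm H}(\Pi_1,S_f)<\eta_*$, such an index exists and the selected atlas is valid.

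Finally, the function $(g,x)\mapsto\int_{\mathcal B(x,\eta_*/3)}g_+^\alpha$ is continuous and positive on the compact set $\{(g,x):g\in\mathcal G,\ g(x)\ge0\}$. Every ball of radius $\eta_*/3$ centered in $S_f$ therefore has $\nu$-measure at least $n/C$. A union bound over an $(\eta_*/3)$-net of $S_f$ shows that $d_{\mathrm H}(\Pi_1,S_f)<\eta_*$ with probability at least $1-Ce^{-n/C}$. $\square$
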